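# When Does CombEXP Work? A Regret Dichotomy for Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** CombEXP is an algorithm for adversarial combinatorial bandits. It runs entropic mirror descent on marginals and draws an arm from an arbitrary distribution with these marginals. We ask how well it can do if that distribution is chosen as well as possible. If the convex hull of the arms is cut out of its affine hull by nonnegativity constraints alone, its best regret against adaptive adversaries is $\Theta(\sqrt T)$. For every other action set it is $\Theta(T^{2/3})$. The published $O(\sqrt T)$ guarantee fails on $m$-sets and spanning trees even for constant rewards, and the regret can be linear in $T$. The positive half rests on a new variance inequality for randomized rounding, which holds exactly for the first class of sets. For bipartite matchings, it yields a polynomial-time decomposition under which CombEXP is minimax optimal up to logarithmic factors.

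## 1 Introduction

In an adversarial combinatorial bandit problem, a learner repeatedly picks an arm from a set $\mathcal M\subset\{0,1\}^d$. Each arm consists of $m$ basic actions, and only its total reward is observed. Exponential weights over $\mathcal M$ has regret $\tilde O(\sqrt{m^3dT})$ [2, 3], which is optimal in the worst case [4, 5], but it requires sampling among exponentially many arms.

Combes, Talebi, Proutiere and Lelarge [1] proposed CombEXP to avoid this cost. The algorithm stores only a vector of marginals. In each round it *decomposes* this vector into a distribution over arms, plays a sample, and updates the marginals using a least-squares estimate of the rewards. Theorem 6 of [1] asserts $O(\sqrt T)$ regret for every action set and every decomposition.

A vector of marginals usually has many decompositions. They all earn the same expected reward, but they do not reveal the same information. This paper asks which decomposition CombEXP should use, and what it achieves with the best one.

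## 2 Contribution and Related Work

We call $\mathcal M$ *standard* if its convex hull is a polytope in standard form:
$$Co(\mathcal M)=\mathrm{aff}(\mathcal M)\cap\mathbb R^d_+ .$$
Up to affine isomorphism, these are the compressed, or 2-level, polytopes [13]. Table 1 summarizes our results.

| Action set | Tuning and decomposition | Rewards | Regret of CombEXP |
|---|---|---|---|
| Standard | best possible | adaptive | $\Theta(\sqrt T)$ |
| Not standard | best possible | adaptive | $\Theta(T^{2/3})$ |
| $m$-sets, spanning trees | as analyzed in [1] | constant | $\Omega(T^{3/4})$ |
| 2-subsets of $\{1,2,3\}$ | as in [1] | constant | $\Omega(T)$ |
| Perfect matchings of $\mathcal K_{m,m}$ | Theorem 5 | adaptive | $\tilde O(\sqrt{m^5T})$ |

*Table 1: Regret of CombEXP. Except in the last row, constants depend on $\mathcal M$.*

### 2.1 Non-standard action sets

**Contribution.** (a) On every non-standard set, no tuning and no decomposition rule achieves regret $o(T^{2/3})$, and this exponent is attained (Theorem 1). The rule may be randomized and may depend on the whole history. (b) We refute Theorem 6 of [1] in its own oblivious model (Theorem 2).

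**Related work.** The guarantee of [1] is still quoted, for instance in [6], which gives a different, optimal algorithm for $m$-sets. Kontogiannis et al. [7] show that CombEXP learns slowly when some basic action lies in an exponentially small fraction of the arms. That is compatible with the bound of [1], whose constant is then exponentially large. They also analyze a variant with exploration rate $T^{-1/3}$, and our $O(T^{2/3})$ upper bound is a calculation of the same kind. On the hypercube, [8] notes that the usual mirror descent analysis gives no bound with the least-squares estimate. The principle that a regularizer must offset the variance of the estimate near the boundary is due to [9]. We know of no earlier lower bound that covers all decompositions.

### 2.2 Standard action sets

**Contribution.** (a) We prove that in any given direction, some decomposition has a second moment at least as large as the inverse Hessian of the entropy. This inequality characterizes standard sets. A single decomposition works in all directions, at the price of a factor $6\log|\mathcal M|$ (Theorem 3). (b) We refine this bound on average over directions (Theorem 4) and make it algorithmic (Proposition 1). (c) We derive a regret bound that replaces Theorem 6 of [1] (Theorem 5).

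**Related work.** The closest inequality is that of Cesari and Colomboni [11], conjectured in [12]. It implies our matrix inequality, with constant one, for a particular standard family: $m$-sets encoded as $(M,\mathbf 1-M)$. It uses the maximum-entropy decomposition, which fails for matchings (Section 5.1). Wei [10] studies an analogous comparison of Hessian and covariance for perturbed-leader algorithms. Our mirror descent analysis is the usual one [14]. For matchings, the optimal rate is also reached by exponential weights [2] with approximate permanents [15]. Our decomposition needs no counting.

**Example 1: $m$-sets.** For $2\le m<d$ the arms span $\mathbb R^d$. Hence $me_1$ lies in $\mathrm{aff}(\mathcal M)\cap\mathbb R_+^d$ but not in $Co(\mathcal M)$, and the set is not standard.

**Example 2: spanning trees.** The same argument applies to the spanning trees of $\mathcal K_N$ for $N\ge3$.

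**Example 3: matchings and paths.** The perfect matchings of a bipartite graph form a standard set, by Birkhoff's theorem. So do the source–sink paths of a layered acyclic graph, by flow decomposition.

## 3 Models and Objectives

We assume that $|\mathcal M|\ge2$, that $\|M\|_1=m$ for all arms, and that every basic action belongs to some arm. Let $P=Co(\mathcal M)$, $L=\mathrm{span}(\mathcal M)$ and $c=d-\dim L$. Thus $\mathcal M$ is standard iff every nonnegative vector of $L$ is a nonnegative combination of arms.

For $x\in P$, let $\mathcal D(x)$ be the set of distributions on $\mathcal M$ with mean $x$, and write $\Sigma_p=\mathbb E_{M\sim p}[MM^\top]$. The uniform distribution on $\mathcal M$ is denoted by $\bar p$ and its mean by $x_0$. Let $\mu_{\min}=\min_i x_{0,i}$, and let $\underline\lambda$ be the smallest nonzero eigenvalue of $\Sigma_{\bar p}$. Finally, $\mathrm{KL}(z,x)=\sum_iz_i\log(z_i/x_i)$.

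Algorithm 1 is CombEXP, written in terms of the marginals ($x_n=mq_n$ in the notation of [1]).

> **Algorithm 1: CombEXP**, with parameters $\eta>0$ and $\gamma\in[0,1]$. For $n\ge1$:
>
> 1. *Mixing:* $x'_{n-1}=(1-\gamma)x_{n-1}+\gamma x_0$.
> 2. *Decomposition:* choose $p_{n-1}\in\mathcal D(x'_{n-1})$.
> 3. *Sampling:* play $M(n)\sim p_{n-1}$ and observe $Y_n=M(n)^\top X(n)$.
> 4. *Estimation:* $\tilde X(n)=Y_n\Sigma_{p_{n-1}}^+M(n)$.
> 5. *Update and projection:* $x_n=\arg\max_{z\in P}\{\eta\tilde X(n)^\top z-\mathrm{KL}(z,x_{n-1})\}$.

A *rule* is any way of carrying out step 2. The *original tuning* of [1] has $\gamma=\Theta(T^{-1/2})$ and $\eta=\gamma\underline\lambda m^{-3/2}$.

An adaptive adversary chooses $X(n)\in[0,1]^d$ as a function of the first $n-1$ rounds, which determine $x_{n-1}$. The regret is
$$R(T)=\max_{M\in\mathcal M}\mathbb E\sum_{n=1}^T(M-M(n))^\top X(n).$$
Our objective is to determine $R^\star(T)$, the infimum over $\eta$, $\gamma$ and rules of the worst-case regret.

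## 4 Non-standard Action Sets

**Theorem 1.** *Let $\mathcal M$ be non-standard. There exist $b>0$ and $T_0$ such that, for all $T\ge T_0$, all $\eta,\gamma$ and every rule, some adaptive adversary forces*
$$R(T)\ge b\max\big\{\min(T,1/\eta),\;T\min(1,\sqrt\eta)\big\}.$$
*Moreover, $R^\star(T)=\Theta(T^{2/3})$.*

A non-standard polytope has a facet near which the curvature of the entropy stays bounded. At distance $\beta$ from that facet, an arm outside it is played with probability of order $\beta$. This moves the iterate by at least order $\eta/\beta$, whatever the decomposition. Hence the iterate cannot settle at distance $\sqrt\eta$ from the facet.

Theorem 1 uses an adaptive adversary. For the original tuning and Examples 1 and 2, a fixed reward vector is enough.

**Theorem 2.** *Run CombEXP with the original tuning.*

*(i) Let $\mathcal M$ consist of the 2-subsets of $\{1,2,3\}$, so that decompositions are unique. If $X(n)=(1,\frac12,\frac12)$ for all $n$, then $R(T)=\Omega(T)$.*

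*(ii) Let $c\le m-2$, as in Examples 1 and 2. There is a constant reward vector for which $R(T)=\Omega(T^{3/4})$ under every rule satisfying $p_n\ge\gamma\bar p$.*

The condition $p_n\ge\gamma\bar p$ is used implicitly in the proof of [1, Theorem 6]. The step of that proof that fails replaces $\sum_iM_i\tilde X_i^2$ by $(M^\top\tilde X)^2$. The cross terms can be negative, because $\tilde X$ has entries of both signs.

## 5 Standard Action Sets

### 5.1 Decompositions with large variance

Adding a vector of $L^\perp$ to $\tilde X(n)$ does not change the update. So for a positive $x\in P$, the quantity to control is the quadratic form
$$v^\top K(x)v=\min_{u\in L^\perp}\sum_ix_i(v_i-u_i)^2 .$$
The symmetric matrix $K(x)$ is the inverse Hessian of the negative entropy on $L$. The faulty step can be repaired if some decomposition satisfies $K(x)\preceq\Sigma_p$ up to a constant.

**Theorem 3.** *Let $\mathcal M$ be standard, let $x\in P$ be positive, and set $\kappa=6\log|\mathcal M|$.*

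*(i) For every $v\in\mathbb R^d$ there is $p\in\mathcal D(x)$ with $v^\top K(x)v\le v^\top\Sigma_pv$.*

*(ii) There is $p\in\mathcal D(x)$ with $K(x)\preceq\kappa\Sigma_p$.*

*If $\mathcal M$ is not standard, then for every constant factor, (i) fails by more than that factor at some positive $x$.*

The constant in (i) is sharp, since $K(x)=\Sigma_p$ when $m=1$. The regret depends mainly on $\mathrm{tr}(\Sigma_p^+K(x))$, for which we can do better than $\kappa d$ when $L$ is defined by few equations.

**Theorem 4.** *Let $\mathcal M$ be standard, and let $x\in P$ satisfy $\min_ix_i>2^{-J}$ for an integer $J\ge1$. There is $p\in\mathcal D(x)$ with $K(x)\preceq2\kappa\Sigma_p$ and*
$$\mathrm{tr}(\Sigma_p^+K(x))\le\tau_J:=\min\big\{2\kappa d,\;128J^2d\log(24d)+2\kappa J(c+1)\big\}.$$

**Proposition 1.** *Given equations for $L$, one can construct an explicit decomposition that satisfies both bounds of Theorem 4 up to a factor 8. The construction uses an expected $\mathrm{poly}(d,J)$ number of arithmetic operations, Gaussian samples, eigendecompositions and linear programs, all of size $\mathrm{poly}(d,J)$.*

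Two natural decompositions do not work. Barycentric coordinates in a fixed triangulation of $P$ give regret $\Omega(T^{2/3})$ unless $P$ is a simplex (see the remark in Appendix B.1).

The maximum-entropy decomposition violates (ii) by an unbounded factor. Indeed, weight the matchings of $\mathcal K_{3,3}$ by a factor $\epsilon$ for each off-diagonal edge. All marginals are $\Omega(\epsilon^2)$, and $v^\top M=M_{12}-M_{21}$ is nonzero only on the 3-cycles. Hence $v^\top K(x)v=\Omega(\epsilon^2)$, whereas $v^\top\Sigma_pv=O(\epsilon^3)$.

### 5.2 Regret

Consider the following rule. With probability $1/2$, use the decomposition of $x'_{n-1}$ given by Theorem 4. Otherwise use $(1-\gamma)q+\gamma\bar p$, where $q\in\mathcal D(x_{n-1})$ is arbitrary. The distribution $p_{n-1}$ is the resulting mixture.

**Theorem 5.** *Let $\mathcal M$ be standard, $J=1+\lceil\log_2(T/\mu_{\min})\rceil$ and $B=\sqrt{8\kappa m/(\underline\lambda\mu_{\min})}$. With this rule and suitable $\eta,\gamma$, against every adaptive adversary,*
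$$R(T)\le4\sqrt{m^3T(\tau_J+B)\log\mu_{\min}^{-1}}+m .$$

Since $\tau_J\le2\kappa d$, this bound is $O(\sqrt T)$. Every algorithm has regret $\Omega(\sqrt T)$ when the rewards are independent fair coins. Together with Theorem 1, this answers our question.

**Corollary 1.** *$R^\star(T)=\Theta(\sqrt T)$ if $\mathcal M$ is standard, and $R^\star(T)=\Theta(T^{2/3})$ otherwise.*

For the perfect matchings of $\mathcal K_{m,m}$, we have $d=m^2$, $c=2m-2$, $\mu_{\min}=1/m$ and $\underline\lambda=1/(m-1)$ [2]. Theorem 5 gives $R(T)=O(\sqrt{m^5T}\,\log(m)\log(mT))$, which matches the lower bounds of [4, 5] up to logarithmic factors. Here $\bar p$ is easy to sample and $\Sigma_{\bar p}$ is explicit, so Proposition 1 implements the rule at the cost of a constant factor in the regret.

## 6 Conclusion

Against adaptive adversaries, CombEXP can achieve $\sqrt T$ regret exactly when nonnegativity accounts for all facets of the action polytope. Even then, the decomposition must be chosen with care. Two questions remain open. We have not determined the best exponent against oblivious adversaries on a general non-standard set. We also do not know whether the factor $\log|\mathcal M|$ in Theorem 3(ii) is necessary. Removing it would replace $\tau_J$ by $O(d)$ on every standard set.

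# Supplementary Materials and Proofs

## A Preliminaries

We write $\mathbb E_n$ for the expectation given the past, $X(n)$ and $p_{n-1}$. When the round is clear we write $\tilde X$, $p$, $\Sigma$ and $x'$.

All iterates are positive, because $t\log t$ has infinite slope at $0$. Let $w_n=\log(x_n/x_{n-1})$, taken coordinatewise. The optimality condition for $x_n$ reads
$$\eta\tilde X(n)^\top(z-x_n)\le w_n^\top(z-x_n),\qquad\forall z\in P.\tag{1}$$
Comparing the objective at $x_n$ and at $x_{n-1}$ gives
$$\mathrm{KL}(x_n,x_{n-1})\le\eta\|\tilde X(n)\|_\infty\|x_n-x_{n-1}\|_1.\tag{2}$$

**Lemma 1.** *There is $\chi$, depending only on $\mathcal M$, such that under every rule $\mathbb E_n\|\tilde X(n)\|_\infty\le\chi$ and $\mathbb E_n\|x_n-x_{n-1}\|_1\le\chi\eta$.*

**Proof.** Let $p(M)>0$. The vector $p(M)\Sigma^+M$ minimizes $\sum_Ap(A)(u^\top A-\mathbb 1\{A=M\})^2$ over $u$ in the span of the support of $p$.

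The weighted least-squares solution of a system with full column rank is a convex combination of the solutions of its nonsingular square subsystems [16]. Here each such solution is determined by $M$ and a linearly independent set of arms, so there are finitely many. Hence $p(M)\|\Sigma^+M\|_\infty$ is bounded uniformly in $p$. Since $Y_n\le m$, the first claim follows.

By (2) and Pinsker's inequality, $\|x_n-x_{n-1}\|_1\le2m\eta\|\tilde X\|_\infty$. This gives the second claim after enlarging $\chi$. $\square$

**Lemma 2.** *Suppose that in every round $\Sigma$ has range $L$, and that there is $r(n)\in\tilde X(n)+L^\perp$ with $\eta\|r(n)\|_\infty\le1$. Then*
$$R(T)\le\frac{m\log\mu_{\min}^{-1}}\eta+\eta\sum_{n=1}^T\mathbb E\sum_ix_{n-1,i}\,r_i(n)^2+m\gamma T.$$

**Proof.** For an arm $M$, (1) gives
$$\eta\tilde X^\top(M-x_n)\le\mathrm{KL}(M,x_{n-1})-\mathrm{KL}(M,x_n)-\mathrm{KL}(x_n,x_{n-1}).$$
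Next, $\tilde X^\top(x_n-x_{n-1})=r^\top(x_n-x_{n-1})$. Fenchel's inequality and the bound $e^t\le1+t+t^2$ for $t\le1$ give
$$\eta r^\top(x_n-x_{n-1})-\mathrm{KL}(x_n,x_{n-1})\le\sum_ix_{n-1,i}(e^{\eta r_i}-1-\eta r_i)\le\eta^2\sum_ix_{n-1,i}r_i^2.$$
Add the two displays and sum over $n$. We conclude using $\mathbb E_n\tilde X(n)\in X(n)+L^\perp$, $\mathrm{KL}(M,x_0)\le m\log\mu_{\min}^{-1}$ and $X(n)^\top(x_{n-1}-x'_{n-1})\le m\gamma$. $\square$

**Lemma 3.** *If $\mathcal M$ is not standard, there are a positive $x^\circ\in P$ and $s\in\mathbb R^d$ such that $s^\top x^\circ=0$, $s^\top x_0>0$, and $0\le s^\top M\le1$ for all arms.*

**Proof.** Take $z\in\mathrm{aff}(\mathcal M)\cap\mathbb R^d_+$ outside $P$. The point $x_0$ is positive and lies in the relative interior of $P$. So the segment $[x_0,z]$ leaves $P$ at a positive point $x^\circ$. Take a nonconstant supporting affine function at $x^\circ$ and scale it. It can be written as a linear function because $\mathbf 1^\top x=m$ on $P$. $\square$

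## B Proofs for Non-standard Action Sets

In this appendix, $b$ and $C$ denote positive constants that depend only on $\mathcal M$. They may change from line to line.

### B.1 Proof of Theorem 1

**Step 1: a constant reward.** Fix an arm $A$, let $X(n)=A$, and put $\Delta=m-A^\top x_0>0$. The regret in round $n+1$ is $\mathbb E[m-A^\top x'_n]$. It is at least $\gamma\Delta$, and by Lemma 1 it is also at least $\Delta-\chi\eta n$. Hence
$$R(T)\ge b\max\{\gamma T,\min(T,1/\eta)\}.\tag{3}$$
It remains to force regret $bT\min(1,\sqrt\eta)$ when $\eta\ge1/T$.

**Step 2: a point where the iterate cannot stay.** Take $x^\circ$ and $s$ from Lemma 3. Let $s_{\min}$ be the least positive value of $s^\top M$. Choose $r_0>0$ such that $P$ contains the $\ell_1$-ball of radius $r_0$ around $x_0$ in $\mathrm{aff}(\mathcal M)$. For a constant $\epsilon\le s_{\min}/3$ to be fixed below, set
$$\beta=\epsilon\min(1,\sqrt\eta),\qquad x^\star=(1-\beta)x^\circ+\beta x_0,\qquad\rho=\beta r_0/3 .$$
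Let $\mathcal B$ be the ball of radius $\rho$ around $x^\star$ in $\mathrm{aff}(\mathcal M)$. The concentric ball of radius $3\rho$ lies in $P$. So for $y,y'\in\mathcal B$ we have $2y-y'\in P$, and therefore
$$f(y)\ge f(y')/2\quad\text{for every affine }f\ge0\text{ on }P.\tag{4}$$
In particular, every $y\in\mathcal B$ has all its coordinates at least $b$, and satisfies $b\beta\le s^\top y\le2\beta$. These constants do not depend on $\epsilon$.

*We claim that if $x_{n-1},x'_{n-1}\in\mathcal B$ and $s^\top M(n)>0$ and $Y_n\ge m/2$, then $x_n\notin\mathcal B$.*

Suppose that $x_n\in\mathcal B$. Put $\sigma=s^\top x'$ and
$$z=\Sigma s/\sigma=\sigma^{-1}\sum_Mp(M)(s^\top M)M\in P.$$
Since $M(n)$ lies in the range of $\Sigma$, we have $\tilde X^\top\Sigma v=Y_nM(n)^\top v$ for all $v$. Taking $v=s/\sigma$ gives $\tilde X^\top z\ge Y_ns_{\min}/(2\beta)$. Taking $v=\mathbf 1/m$ gives $\tilde X^\top x'=Y_n$.

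Hence the function $f(y)=\max_{z'\in P}\tilde X^\top(z'-y)$ satisfies $f(x')\ge ms_{\min}/(12\beta)$. By (4), $f(x_n)\ge b/\beta$. On the other hand, (1) gives $\eta f(x_n)\le2m\|w_n\|_\infty\le C\beta$, because $x_{n-1}$ and $x_n$ both lie in $\mathcal B$. Thus $\beta^2\ge b\eta$. We fix $\epsilon$ small enough that this is impossible, which proves the claim.

**Step 3: the adversary.** If $\gamma>\rho/(8m)$, then (3) already gives $R(T)\ge b\rho T$. So assume $\gamma\le\rho/(8m)$, which implies $\|x'_n-x_n\|_1\le\rho/4$.

Set $X_i(n)=1$ if $x'_{n-1,i}<x_i^\star$, and $X_i(n)=1/2$ otherwise. Call time $n$ *far* if $\|x_n-x^\star\|_1>\rho/2$, and let $F$ be the expected number of far times in $\{0,\dots,T-1\}$. Since $x^\star$ is a mixture of arms,
$$R(T)\ge\mathbb E\sum_{n=1}^TX(n)^\top(x^\star-x'_{n-1})=\frac14\,\mathbb E\sum_{n=1}^T\|x^\star-x'_{n-1}\|_1\ge\frac{\rho F}{16}.$$

If time $n-1$ is not far, then $x_{n-1},x'_{n-1}\in\mathcal B$. An arm with $s^\top M>0$ is then played with probability at least $s^\top x'\ge b\beta$, and in that case $x_n\notin\mathcal B$ by Step 2.

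Let $H=1+\lfloor\rho/(4\chi\eta)\rfloor$. By Lemma 1, the expected distance traveled in $H-1$ rounds is at most $\rho/4$. So if $x_n\notin\mathcal B$, the times $n,\dots,n+H-1$ are all far with conditional probability at least $1/2$. Blocks of $H$ far times that immediately follow a time that is not far are disjoint. Therefore
$$F\ge\tfrac12\,b\beta H\,(T-H-F).$$
We have $\beta H\ge b$, both when $\eta\le1$ and when $\eta>1$. Since $\eta\ge1/T$, we also have $H\le1+C\sqrt T\le T/2$ for large $T$. Hence $F\ge bT$ and $R(T)\ge bT\min(1,\sqrt\eta)$. Combined with (3), this gives $R^\star(T)\ge bT^{2/3}$.

**Step 4: the upper bound.** Take $\gamma=T^{-1/3}$, $\eta=T^{-2/3}$ and $p_{n-1}=(1-\gamma)q+\gamma\bar p$ with $q\in\mathcal D(x_{n-1})$. Then
$$\|\tilde X\|_\infty\le\frac{m^{3/2}}{\gamma\underline\lambda},\qquad\mathbb E_n\|\tilde X\|_2^2\le m^2\,\mathrm{tr}\,\Sigma^+\le\frac{m^2d}{\gamma\underline\lambda}.$$
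For large $T$, Lemma 2 applies with $r=\tilde X$ and gives $R(T)=O(T^{2/3})$. $\square$

**Remark.** Suppose that $P$, standard or not, is not a simplex, and that the rule returns barycentric coordinates in a fixed triangulation of $P$ by arms. Some simplex $Q$ has a facet whose barycenter $x^\circ$ is in the relative interior of $P$. Let $s$ be the barycentric coordinate of the opposite vertex. In Step 2, replace $x_0$ by the barycenter of $Q$ and take the ball of radius $r_0$ inside $Q$. When $x'\in\mathcal B$, only vertices of $Q$ are played, and $0\le s^\top M\le1$ for these. So Steps 1–3 apply and give the same lower bound.

### B.2 Proof of Theorem 2

**First statement.** Here $\underline\lambda=1/3$, so $3\eta/\gamma=2^{-3/2}$ and $\eta=\Theta(T^{-1/2})$. We take $T$ large. The arms $A_j=\mathbf 1-e_j$ have rewards $y_1=1$ and $y_2=y_3=3/2$. At state $x$, arm $A_j$ is played with probability $p_j=(1-\gamma)(1-x_j)+\gamma/3$, and the regret of the round is $p_1/2$.

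If $A_j$ is played, then $\tilde X^\top z=y_j(1-z_j)/p_j$ on $P$. So the update multiplies $x_j$ by $e^{-\ell_j}$, where $\ell_j=\eta y_j/p_j$. It then maps the resulting vector $\tilde x$ to $(\min(1,\theta\tilde x_i))_i$, with $\theta$ chosen to make the sum equal to $2$.

Use the coordinates $h=\log\frac{x_2+x_3}{x_1}\ge0$ and $\phi=\log\frac{x_2}{x_3}$. They start at $\log2$ and $0$. Let $\nu$ be the exit time from $\{h\le1,\ |\phi|\le0.1\}$. In this region $p_2,p_3\ge0.23$, and $p_1\ge0.04$ whenever $h\ge0.1$. One step from this region leaves $x_2$ and $x_3$ below $0.9$, so only $x_1$ can be capped. The dynamics are therefore as follows.

- If $A_1$ is played, $\phi$ is unchanged and $h$ increases by $\ell_1\le2^{-3/2}$, with equality when $h=0$.
- If $A_j$ is played with $j\in\{2,3\}$, then $\ell_j\le7\eta$, and $\phi$ changes by $-\ell_2$ or $+\ell_3$. Moreover $h$ becomes $\max(0,h-\delta_j)$, where $\omega_j=x_j/(x_2+x_3)$ and
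$$\delta_j=-\log(1-\omega_j+\omega_je^{-\ell_j})=\omega_j\ell_j+O(\eta^2),\qquad0<\delta_j\le7\eta .$$

Up to time $\nu$, the process $\phi$ is a martingale. Before truncation at $0$, the increment of $h$ has mean $\eta-\frac32\eta+O(\eta^2)\le-\eta/3$.

*The process stays in the region.* Since $\eta^2T=O(1)$, Doob's inequality gives a constant $\epsilon\in(0,1)$ such that an exit through $|\phi|>0.1$ by time $\epsilon T$ has probability at most $1/8$.

On $\{h\ge0.1\}$, the increments of $h$ are at most $25\eta$ in absolute value and are not truncated. So $e^{ah/\eta}$ is a supermartingale there, for a small constant $a>0$. Every excursion in $\{h\ge0.1\}$ starts below $0.7$, and hence exceeds $1$ with probability at most $e^{-0.3a/\eta}$. A union bound over at most $T$ excursions gives $\mathbb P[\nu\le\epsilon T]\le1/4$.

*The process keeps leaving the optimal edge.* Divide time into cycles, each with three phases.

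1. Wait until $h=0$. By the negative drift, this takes at most $4/\eta$ rounds in expectation.
2. Wait until $A_1$ is played. Meanwhile $h$ stays at $0$, so this takes at most $3/\gamma$ rounds in expectation. Then $h$ jumps to $2^{-3/2}$.
3. Run $\lfloor1/(35\eta)\rfloor$ more rounds. In these rounds $h\ge0.15$, and hence $p_1\ge0.04$.

Here all waiting times are stopped at $\nu$. A cycle thus lasts at most $C/\eta$ rounds in expectation, and a cycle completed before $\nu$ contributes at least $b/\eta$ to $\sum_np_1$. By Markov's inequality and the bound on $\nu$, with probability at least $1/2$ at least $\lfloor\epsilon\eta T/(4C)\rfloor$ cycles are completed by time $\epsilon T<\nu$. Hence $R(T)=\Omega(T)$.

**Second statement.** Fix an arm $A$. Since $c\le m-2$, there is a nonzero $u\in L$ that is supported in $A$ and has $\mathbf 1^\top u=0$. Scale it so that $x_0\pm u\in P$. Take $X(n)=\frac12\mathbf 1+\Delta A$ for a small constant $\Delta>0$. Put
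$$\rho_n=m-A^\top x_n=\tfrac12\|x_n-A\|_1,\qquad\Phi_n=x_0^\top\log x_n\le0 .$$
Apply (1) with $z=x_0\pm u$, and use $w_n^\top x_n=\mathrm{KL}(x_n,x_{n-1})\ge0$. This gives
$$\Phi_n-\Phi_{n-1}\ge\eta\tilde X^\top(x_0-x_n)+|(\eta\tilde X-w_n)^\top u|.\tag{5}$$
By Lemma 1, $\mathbb E_n[\Phi_n-\Phi_{n-1}]\ge-C\eta$ in every round.

Now suppose that $\rho_{n-1}\le\epsilon\sqrt\eta$, for a small constant $\epsilon$. The condition $p\ge\gamma\bar p$ gives $\eta\|\tilde X\|_\infty\le C$. By the log-sum inequality and (2),
$$\rho_n\log(\rho_n/\rho_{n-1})-\rho_n+\rho_{n-1}\le\mathrm{KL}(x_n,x_{n-1})\le C(\rho_n+\rho_{n-1}).$$
Hence $\rho_n\le C\epsilon\sqrt\eta$. Since $u$ is supported in $A$, we also get $|w_n^\top u|\le C\epsilon\sqrt\eta$.

The estimate is unbiased on $L$. So by Lemma 1, the first term in (5) has conditional mean at least $-m\Delta\eta-C\eta^{3/2}$.

For the second term, note that
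$$\sum_Mp(M)(u^\top\Sigma^+M)(M^\top u)=\|u\|_2^2\qquad\text{and}\qquad A^\top u=0.$$
So some arm $M\ne A$ satisfies $p(M)|u^\top\Sigma^+M|\ge b$. For large $T$, this arm has $p(M)\le m-A^\top x'\le2\epsilon\sqrt\eta$. Since $Y_n\ge m/2$, the second term has conditional mean at least $b\eta-C\epsilon^2\eta$.

Fix $\epsilon$ and $\Delta$ small enough. Then for large $T$, $\mathbb E_n[\Phi_n-\Phi_{n-1}]\ge b\eta$ whenever $\rho_{n-1}\le\epsilon\sqrt\eta$. But $\mathbb E\Phi_T-\Phi_0\le C$, while $\eta T\to\infty$. So in expectation, a constant fraction of the rounds have $\rho_{n-1}>\epsilon\sqrt\eta$. Each of these rounds costs at least $\Delta(1-\gamma)\epsilon\sqrt\eta$, and no round has negative regret. Hence $R(T)=\Omega(T\sqrt\eta)=\Omega(T^{3/4})$. $\square$

## C Proofs for Standard Action Sets

Fix a positive $x\in P$. Let $D=\mathrm{diag}(x)$, $K=K(x)$ and $\|\delta\|_x^2=\delta^\top D^{-1}\delta$. Let the columns of $U$ form a $\|\cdot\|_x$-orthonormal basis of $L$.

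For any $v$, the vector $r=D^{-1}UU^\top v$ satisfies $r-v\in L^\perp$ and $Dr\in L$. It therefore minimizes $\sum_ix_ir_i^2$ over $v+L^\perp$. It follows that $K=UU^\top$, and that
$$r=D^{-1}Kv\in v+L^\perp,\qquad\sum_ix_ir_i^2=\|Kv\|_x^2=v^\top Kv.\tag{6}$$

### C.1 Proof of Theorem 3

**First statement.** By linear programming duality,
$$\max_{p\in\mathcal D(x)}v^\top\Sigma_pv=\min\{y^\top x:\ y^\top M\ge(v^\top M)^2\ \ \forall M\in\mathcal M\}.$$
Fix a feasible $y$ and let $\delta=Kv$. Consider the auxiliary linear program
$$\min\{y^\top a:\ a\in L,\ a\ge\delta^+\},$$
where $\delta^+$ is the positive part of $\delta$. A large multiple of $x$ is feasible. The value is nonnegative because $\mathcal M$ is standard.

Let $a$ be an optimal solution and $\pi$ an optimal multiplier. Then $\pi\ge0$, $\pi-y\in L^\perp$, and $a_i=\delta_i^+$ whenever $\pi_i>0$. The vector $a'=a-\delta$ is nonnegative and lies in $L$, and
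$$a_i+a'_i=|\delta_i|\quad\text{whenever }\pi_i>0 .$$
Since arms are binary, $|v^\top M|\le\sqrt{\pi^\top M}\le\sum_i\sqrt{\pi_i}\,M_i$ for every arm. Both $a$ and $a'$ are nonnegative combinations of arms. Therefore
$$v^\top\delta\le|v^\top a|+|v^\top a'|\le\sum_i\sqrt{\pi_i}\,(a_i+a'_i)=\sum_i\sqrt{\pi_i}\,|\delta_i|\le\sqrt{\pi^\top x}\;\|\delta\|_x .$$
By (6), $v^\top\delta=\|\delta\|_x^2=v^\top Kv$. Since $\pi^\top x=y^\top x$, we conclude that $v^\top Kv\le y^\top x$.

**Second statement.** Let $W\succeq0$ and $\xi\sim N(0,W)$. Define $G=\max_M(\xi^\top M)^2/(M^\top WM)$, with $0/0=0$. Then $\mathbb Ee^{G/4}\le\sqrt2|\mathcal M|$, so $\mathbb EG\le\kappa$ by Jensen's inequality. Almost surely, for every $p$,
$$\xi^\top\Sigma_p\xi\le G\,\mathrm{tr}(W\Sigma_p).\tag{7}$$
Apply (i) with $v=\xi$ and take expectations. This gives
$$\mathrm{tr}(WK)\le\kappa\max_{p\in\mathcal D(x)}\mathrm{tr}(W\Sigma_p).$$
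Now apply the minimax theorem to $\mathrm{tr}(W(\kappa\Sigma_p-K))$, over $p\in\mathcal D(x)$ and $W\succeq0$ of unit trace. It yields a single $p$ with $\kappa\Sigma_p\succeq K$.

**Converse.** Take $s$ and $x^\circ$ from Lemma 3, and let $x=(1-\beta)x^\circ+\beta x_0$. Every $p\in\mathcal D(x)$ satisfies $s^\top\Sigma_ps\le s^\top x\le\beta$. On the other hand, $s^\top K(x)s\ge(\min_ix_i)\,\mathrm{dist}(s,L^\perp)^2$, which stays bounded away from $0$ as $\beta\to0$. $\square$

### C.2 Proof of Theorem 4

For $1\le j\le J$, let $S_j=\{i:2^{-j}<x_i\le2^{1-j}\}$. Let $L_j$ be the space of vectors in $L$ that are supported in $S_j$ and have zero sum. These spaces are mutually orthogonal for $\|\cdot\|_x$, and $\dim L_j\ge|S_j|-c-1$. Let $U_j$ be an orthonormal basis of $L_j$. Then
$$K=K_0+\sum_{j=1}^JU_jU_j^\top,\qquad0\preceq K_0\preceq K,\qquad\mathrm{rank}\,K_0\le J(c+1).$$

**Step 1: one decomposition per scale.** Fix $j$, write $S=S_j$, and set $\theta^2=2^{-j}/(2\log(24d))$. Let $g$ be a standard Gaussian vector of dimension $\dim L_j$. Let $\mathcal E$ be the symmetric event that $|\theta(U_jg)_i|\le x_i$ for all $i$.

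The variance of $(U_jg)_i$ is at most $K_{ii}\le x_i$, so a union bound over $S$ gives $\mathbb P[\mathcal E^c]\le1/12$. By the Cauchy–Schwarz inequality,
$$\mathbb E[gg^\top\mathbb 1_{\mathcal E}]\succeq(1-\sqrt{3/12})I=I/2.\tag{8}$$

Independently of $g$, draw a vertex $z$ of the slice $\{z\in P:z_S=x_S\}$ in such a way that $\mathbb Ez=x$. The point $z+\theta U_jg\mathbb 1_{\mathcal E}$ is nonnegative and lies in $\mathrm{aff}(\mathcal M)$, hence in $P$. Draw $M$ from any decomposition of this point. The law $p^j$ of $M$ belongs to $\mathcal D(x)$.

**Step 2: $M$ carries little information about $g$.** The support of $M$ is contained in that of $z$. Suppose that two distinct arms $A,A'$ with this property agree on $S$. Then $z\pm\epsilon(A-A')$ lies in the slice for small $\epsilon$, which is impossible because $z$ is a vertex. So, given $z$, the arm $M$ is determined by $M_S$. Its conditional entropy therefore satisfies
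$$\mathrm H(M\mid z)\le\sum_{i\in S}\mathrm H(M_i)\le\sum_{i\in S}x_i\log(e/x_i)\le4J|S|2^{-j}.$$

Let $\hat g=\mathbb E[g\mid z,M]$. For any event $E$ and vector $u$, Jensen's inequality gives $e^{u^\top\mathbb E[g\mid E]}\le e^{\|u\|^2/2}/\mathbb P[E]$. Hence $\|\mathbb E[g\mid E]\|^2\le2\log(1/\mathbb P[E])$. Applying this conditionally on $z$ to the events $\{M=A\}$ yields
$$\mathbb E\|\hat g\|^2\le2\,\mathrm H(M\mid z)\le8J|S|2^{-j}.\tag{9}$$

**Step 3: mixing the scales.** Let $p^0$ be given by Theorem 3(ii). Set
$$p=\frac12p^0+\frac1{2J}\sum_{j=1}^Jp^j,\qquad\Sigma=\Sigma_p.$$
Then $K\preceq2\kappa\Sigma$. Consequently $\mathrm{tr}(\Sigma^+K)\le2\kappa d$ and $\mathrm{tr}(\Sigma^+K_0)\le2\kappa J(c+1)$.

Fix $j$, and let $V=U_j^\top\Sigma^+$ and $t_j=\mathrm{tr}(VU_j)=\mathrm{tr}(V\Sigma V^\top)$. Since $\Sigma_{p^j}\preceq2J\Sigma$, the arm of Step 1 satisfies $\mathbb E\|VM\|^2\le2Jt_j$. Because $VU_j\succeq0$, (8) and (9) give
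$$\frac{\theta t_j}2\le\theta\,\mathbb E[g^\top VU_jg\mathbb 1_{\mathcal E}]=\mathbb E[g^\top VM]=\mathbb E[\hat g^\top VM]\le\sqrt{16J^2|S_j|2^{-j}t_j}.$$
Thus $t_j\le128J^2|S_j|\log(24d)$. The theorem follows from $\mathrm{tr}(\Sigma^+K)=\mathrm{tr}(\Sigma^+K_0)+\sum_jt_j$. $\square$

### C.3 Proof of Proposition 1

Points of $P$ and of its slices can be decomposed into at most $d+1$ vertices by linear programming. For $p\in\mathcal D(x)$, write $\Sigma_p=U\Gamma_pU^\top$. Then $\Gamma_p\succeq0$ and $\mathrm{tr}\,\Gamma_p=\mathbb E\|M\|_x^2=d$.

**Step 1: one direction.** Let $v^\top Kv=1$, so that $|v^\top M|\le\|M\|_x\le\sqrt{m2^J}$. Let $\mathcal T$ consist of $0$ and the numbers $\pm2^l$ with $1/2\le2^l\le\sqrt{m2^J}$. Solve the linear program
$$\max\sum_{t\in\mathcal T}\Big(2tv-\frac{t^2}m\mathbf 1\Big)^\top z^t\quad\text{s.t.}\quad z^t\in L\cap\mathbb R^d_+,\quad\sum_tz^t=x .$$
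For $f=v^\top M$, we have $\frac34(f^2-\frac14)\le\max_{t\in\mathcal T}(2tf-t^2)\le f^2$. By the first inequality and Theorem 3(i), the value of the program is at least $1/2$. By the second, decomposing each $z^t$ into arms gives $p\in\mathcal D(x)$ with $v^\top\Sigma_pv\ge1/2$.

**Step 2: all directions.** Given $W\succeq0$ of unit trace, draw a standard Gaussian $g$ and apply Step 1 to the direction $\xi=D^{-1}UW^{1/2}g$. Define $G$ as in Appendix C.1, using the covariance of $\xi$. By (7) and the Cauchy–Schwarz inequality, the output $p$ satisfies
$$\mathbb E\,\mathrm{tr}(W\Gamma_p)\ge\mathbb E\,\frac{g^\top Wg}{2G}\ge\frac{(\mathbb E\sqrt{g^\top Wg})^2}{2\kappa}\ge\frac1{\pi\kappa}.$$
The last step uses $\mathbb E\sqrt{g^\top Wg}\ge\mathbb E|g_1|$, which follows from the concavity of the square root.

Repeat this $N$ times, choosing $W$ by online gradient descent on the losses $W\mapsto\mathrm{tr}(W\Gamma_p)$. The gradients have Frobenius norm at most $d$, so the regret of this procedure is $O(d\sqrt N)$ [17]. For a suitable $N=O(d^2\kappa^2)$, Azuma's inequality shows that the average $p^0$ of the outputs satisfies $\Gamma_{p^0}\succeq I/(4\kappa)$ with probability at least $3/4$.

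**Step 3: sampling the scales.** With this $p^0$, the proof of Theorem 4 holds with $4\kappa$ in place of $\kappa$, and its mixture satisfies $\Gamma_p\succeq I/(8\kappa)$.

In each $p^j$, replace the law of $g$ by the uniform law on $N$ independent pairs $\pm g$. The mean is still exactly $x$. The change in $\Gamma_p$ has root-mean-square Frobenius norm at most $d/\sqrt N$. So with probability at least $3/4$ it is at most $1/(16\kappa)$, and the new matrix dominates $\Gamma_p/2$. Both bounds then hold up to a factor 8. They can be checked, and we repeat the construction if they fail. $\square$

### C.4 Proof of Theorem 5

Let $\Lambda=\log\mu_{\min}^{-1}$, and choose
$$\eta=\frac12\sqrt{\frac{\Lambda}{mT(\tau_J+B)}},\qquad\gamma=\max(\eta mB,\,1/T).$$
If this value of $\gamma$ exceeds $1/2$, the claimed bound is at least $mT$ and holds for any tuning. So assume $\gamma\le1/2$.

Since $x'_i\ge\gamma\mu_{\min}>2^{-J}$, Theorem 4 applies at $x'$. With $K=K(x')$, the rule guarantees
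$$K\preceq4\kappa\Sigma,\qquad\mathrm{tr}(\Sigma^+K)\le2\tau_J,\qquad M^\top\Sigma^+M\le\frac{2m}{\gamma\underline\lambda}\quad\forall M\in\mathcal M.$$
Let $r$ be given by (6), at the point $x'$ and with $v=\tilde X$. Then
$$r_i^2\le\frac{\tilde X^\top K\tilde X}{\gamma\mu_{\min}}\le\frac{4\kappa m^2\,M(n)^\top\Sigma^+M(n)}{\gamma\mu_{\min}}\le\frac{m^2B^2}{\gamma^2},$$
so $\eta\|r\|_\infty\le1$. Since $x_{n-1}\le2x'$, we also have
$$\mathbb E_n\sum_ix_{n-1,i}r_i^2\le2\,\mathbb E_n[\tilde X^\top K\tilde X]\le2m^2\,\mathrm{tr}(\Sigma^+K)\le4m^2\tau_J .$$
Lemma 2 now gives
$$R(T)\le\frac{m\Lambda}\eta+4\eta m^2(\tau_J+B)T+m,$$
which is the claimed bound for our choice of $\eta$. $\square$
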